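\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{algorithm,algpseudocode,amsmath,amsthm,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\feat}{feat}

\begin{document}
\title{Optimal Streaming Algorithms under Many Budgets: The Pass Complexity of Packing Linear Programs and of Submodular Maximization with a Small-Weight $d$-Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selecting a valuable subset of a data stream under $d$ budgets amounts to maximizing a monotone submodular function under a $d$-knapsack constraint. We determine what $p$ passes can achieve when every element is small relative to the budgets. Let $\alpha>1$ solve $p(\alpha-1-\ln\alpha)=\ln d$. For all $p\le(\ln d)^{2-\Omega(1)}$, the optimal approximation ratio is $(1+o(1))(1-e^{-1/\alpha})$ as $d\to\infty$. A deterministic threshold algorithm attains it, and no randomized algorithm with $2^{d^{o(1)}}$ bits of memory does better. For packing linear programs, where no smallness assumption is needed, we also determine the effect of memory. With $2^{d^{\gamma+o(1)}}$ bits, approximation within a factor $\alpha$ takes $(1-\gamma+o(1))\ln d/(\alpha-1-\ln\alpha)$ passes. In particular, a factor $1+\epsilon$ in polynomial memory takes $(2+o(1))\epsilon^{-2}\ln d$ passes when $(\ln d)^{-1/2+\Omega(1)}\le\epsilon=o(1)$. The multiplicative weights method is therefore optimal among all streaming algorithms in this range, including its leading constant.
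\end{abstract}

\section{Introduction}
Many tasks on large datasets, such as summarization and recommendation, ask for a subset of high utility that respects several budgets at once. The utility usually has diminishing returns and is modeled by a monotone submodular function. Under a cardinality constraint the greedy algorithm gives a $(1-e^{-1})$-approximation \cite{nwf}. Essentially the same ratio is available under $d$ knapsack constraints, provided that each element uses only a small part of each budget \cite{ag}. These algorithms, however, scan the data once for every element that they select.

When the data can only be read as a stream, the number of passes is the main cost. Yu, Xu and Cui \cite{yxc} gave a single-pass $\left(\frac{1}{1+2d}-\epsilon\right)$-approximation under a $d$-knapsack constraint. Their guarantee decays with $d$, whereas the offline guarantee does not. This raises two questions. How much of the decay is forced by streaming, and how many passes does it take to undo it?

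In this paper, we answer both questions for small weights, with the correct leading constant. The answer is governed by the equation
\begin{equation}\label{law}
p\,(\alpha-1-\ln\alpha)=\ln d .
\end{equation}
With $p$ passes, the best ratio is asymptotically $1-e^{-1/\alpha}$ for submodular objectives and $1/\alpha$ for linear ones. Thus a single pass gives $(1+o(1))/\ln d$, and every fixed ratio below $1-e^{-1}$ costs $\Theta(\log d)$ passes. Our main contribution is the lower bound. It is unconditional, allows unlimited computation and subexponential memory, and applies to fractional solutions. It therefore also gives the pass complexity of packing linear programs as a function of the number of constraints.

Section II states the problem, the earlier work and the main theorem. Section III gives the algorithms, and Section IV the lower bounds. Section V combines them and derives the applications. Section VI concludes.

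\section{Formulation and Main Results}
\subsection{Problem Formulation}
Write $[n]=\{1,\ldots,n\}$. Let $f$ be a nonnegative monotone submodular function on the subsets of $V=[n]$, and let $\Delta_f(j|S)=f(S\cup\{j\})-f(S)$. We assume $f(\emptyset)=0$, since a ratio for $f-f(\emptyset)$ implies the same ratio for $f$. The $d$-MASK problem of \cite{yxc}, in its standardized form, is
\begin{equation}\label{mask}
\max_{S\subseteq V}\ f(S)\quad\text{subject to}\quad \sum_{j\in S}c_{i,j}\le b\ \text{ for all } i\in[d],
\end{equation}
where all $c_{i,j}\ge1$. We take $d\ge2$ and denote the optimal value by $\OPT$. Put $a_{i,j}=c_{i,j}/b$ and $A=(a_{i,j})$. For a positive integer $W$, the instance has \emph{width} $W$ if all $a_{i,j}\le1/W$. Note that $W\le b$ and that a feasible set has at most $b$ elements. The function $f$ is \emph{modular} if $f(S)=\sum_{j\in S}u_j$. It is a \emph{coverage function} if each element comes with a set of features and $f(S)$ is the size of their union.

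A \emph{packing linear program} (LP) is the problem $\max\{u^Tx: Ax\le\mathbf{1},\ x\ge0\}$, where $u\ge0$ and $A$ is any nonnegative matrix with $d$ rows and no zero column. Its elements are its columns, together with their profits.

A $p$-pass algorithm reads the elements $p$ times in the same adversarial order. Each element arrives with a description that contains its weights and, where applicable, its profit or features. The algorithm may evaluate $f$ on elements that it holds, and it outputs a feasible solution made of such elements. It has \emph{ratio} $\mu$, or \emph{factor} $1/\mu$, if the expected value of its output is always at least $\mu\,\OPT$.

Our lower bounds count only the bits kept between arrivals, and they allow any encoding. Our upper bounds count stored elements. This suffices for comparing the two, because the numbers that our algorithms use can be recomputed from their lists of stored elements.

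Throughout, we write
$$\varphi(\alpha)=\alpha-1-\ln\alpha ,$$
which is an increasing bijection from $[1,\infty)$ to $[0,\infty)$.

\subsection{Related Work and Main Results}
Under a cardinality constraint, one pass achieves $1/2-\epsilon$ \cite{sieve}, which is optimal \cite{oneway}, and $p$ passes achieve $1-(p/(p+1))^p-\epsilon$ \cite{beyond}. Hajiaghayi, Mittal and Monemizadeh \cite{hmm} recently obtained $1/2-\epsilon$ in one pass under a single knapsack. For $d$ knapsacks with arbitrary weights, Ganguly and Sohler \cite{gs} showed that a single-pass ratio better than order $1/\sqrt d$ needs space polynomial in the range of the weights, even for modular $f$. Some assumption on the weights is therefore needed for a logarithmic loss in small space. Large width is the standard one. Under it, Azar and Gamzu \cite{ag} obtain $1-e^{-1}-\epsilon$ offline when $W=\Omega(\epsilon^{-2}\log d)$.

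For packing LPs, multiplicative weights methods \cite{pst,fleischer} reach the factor $1+\epsilon$ in $O(\epsilon^{-2}\log d)$ scans of the columns; see \cite{bks} for streaming versions. Their online counterparts lose a logarithmic factor in one scan \cite{bn}.

The closest lower bounds concern restricted algorithms. Klein and Young \cite{ky} proved that $\Omega(\epsilon^{-2}\log d)$ iterations are needed by methods that see the columns only through an optimization oracle, and Diakonikolas and Kornowski \cite{dk} also study oracle complexity. Such bounds do not limit passes, since one pass can answer many queries and can update its prices at every column. Chan, Jiang, Tang and Wu \cite{cjtw} proved that online algorithms with free disposal lose a factor $\Omega(\log k/\log\log k)$ for small weights, where $k\le d$ is the column sparsity. Streaming lower bounds are known for neighboring problems, including exact low-dimensional LPs \cite{akz}, set cover \cite{cw,as} and intersections of many matroids \cite{fly}. To our knowledge, no published result determines even the order of the number of passes in our setting.

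Our main result is the following. Table~\ref{tab} compares it with earlier guarantees.

\begin{theorem}\label{main}
Fix $c>0$. Let $d\to\infty$, let $1\le p\le(\ln d)^{2-c}$, and let $W=\lceil(\ln d)^3\rceil$.
\begin{enumerate}
\item[(a)] Let $\alpha=\varphi^{-1}\left(\frac{\ln d}{p}\right)$. For $d$-MASK of width $W$, a deterministic $p$-pass algorithm that stores $O(b\log b\sqrt{\log d})$ elements has ratio $(1-o(1))(1-e^{-1/\alpha})$. Every randomized $p$-pass algorithm with $2^{d^{o(1)}}$ bits has ratio at most $(1+o(1))(1-e^{-1/\alpha})$, even for coverage functions.
\item[(b)] Fix $0\le\gamma<1$ and let $\alpha=\varphi^{-1}\left(\frac{(1-\gamma)\ln d}{p}\right)$. Consider packing LPs, or modular $d$-MASK of width $W$, with $b$ and the description length of an element polynomial in $d$. The best factor achievable in $p$ passes with $2^{d^{\gamma+o(1)}}$ bits is
$$1+(1+o(1))(\alpha-1).$$
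It is attained deterministically, and for $\gamma=0$ with polynomial memory.
\end{enumerate}
The lower bounds hold on instances with $b=d^{o(1)}$ whose elements have $O(d)$-bit descriptions.
\end{theorem}

On the hard instances, the algorithm in (a) uses $d^{1+o(1)}$ bits. Raising the memory from nearly linear to $2^{d^{o(1)}}$ thus brings no asymptotic gain.

\begin{table}[!t]
\centering
\caption{Guarantees under $d$ constraints with $2^{d^{o(1)}}$ memory, where $\alpha$ solves (\ref{law})}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Problem & Passes & Ratio & Source\\ \hline
$d$-MASK, any weights & $1$ & $1/(1+2d)-\epsilon$ & \cite{yxc}\\
$d$-MASK, small weights & offline & $1-e^{-1}-\epsilon$ & \cite{ag}\\
Packing LP & $O(\epsilon^{-2}\log d)$ & $1/(1+\epsilon)$ & \cite{fleischer}\\ \hline
$d$-MASK, small weights & $1$ & $(1+o(1))/\ln d$ & here, optimal\\
$d$-MASK, small weights & $p$ & $(1+o(1))(1-e^{-1/\alpha})$ & here, optimal\\
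Packing LP & $(2+o(1))\epsilon^{-2}\ln d$ & $1/(1+\epsilon)$ & here, optimal\\ \hline
\end{tabular}
\end{table}

Several ingredients are borrowed. The algorithms combine exponential prices \cite{pst,bn,ag}, geometrically changing thresholds \cite{fleischer,bv,beyond} and the lazy guessing of $\OPT$ \cite{sieve,yxc}. What we add there is the tuning that yields (\ref{law}) and the use of extra memory.

The lower bound uses round elimination \cite{mnsw,sv}, with a relevant subinstance hidden among identically distributed ones as in \cite{anrw,assadi}. Hiding a useful element among guesses of information that is disclosed later also underlies \cite{fly,hmm}. The coverage gadget is the random partition of McGregor and Vu \cite{mv}. The way load accumulates within one pass resembles the harmonic sum in online load balancing \cite{anr}. The main new ingredient is the random process of Section~\ref{secrow}, which forces an independent exponential load in every pass.

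\section{Streaming Algorithms for Small Weights}
\subsection{Special Case: Known Optimal Value}
Fix $p\ge1$ and $0<\epsilon\le1$, let $\alpha$ solve (\ref{law}), and assume $W\ge4\alpha p/\epsilon$. For now, suppose that we are given $v$ with $0<v\le\OPT$. Define
$$\eta=p(\alpha-1)=\ln(d\alpha^p),\qquad \xi=\frac{\eta W}{W-1},\qquad \kappa=(1+\epsilon)\eta,\qquad \beta=\left(1+\frac{1}{(1+\epsilon)\alpha p}\right)^{-1}.$$
The load of $S$ in knapsack $i$ is $\ell_i(S)=\sum_{j\in S}a_{i,j}$, and the potential of $S$ is
$$\Phi(S)=\frac1d\sum_{i=1}^d e^{\xi\ell_i(S)} .$$
Pass $t$ has the target $F_t=v(1-\beta^t)$ and the threshold $\lambda_t=v\beta^t/(\kappa\alpha^t)$.

\begin{algorithm}[H]
\caption{OPT-KNOWN-PRICING}\label{alg1}
\begin{algorithmic}[1]
\State Input: $v$. Set $S:=\emptyset$.
\For{$t:=1$ \textbf{to} $p$}
 \For{$j:=1$ \textbf{to} $n$}
  \If{$f(S)<F_t$ and $\Delta_f(j|S)\ge\lambda_t\,[\Phi(S\cup\{j\})-\Phi(S)]$}
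   \State $S:=S\cup\{j\}$.
  \EndIf
 \EndFor
\EndFor
\State \Return $S$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemknown}
If $0<v\le\OPT$, then the set $S$ of Algorithm~\ref{alg1} is feasible at all times, and finally $f(S)\ge v(1-\beta^p)$.
\end{lemma}
\begin{proof}
Since $W-1\ge3\alpha p/\epsilon$, we have $\xi/W\le\epsilon/3$ and $\xi\le(1+\epsilon/3)\eta$. As $e^x-1\le x(1+x)$ on $[0,1]$, it follows that
\begin{equation}\label{lin}
e^{\xi a}-1\le(1+\epsilon/3)^2\eta a\le\kappa a\qquad\text{for }0\le a\le1/W .
\end{equation}
Also $(1-1/\alpha)/\kappa=(1-\beta)/\beta$, so $\lambda_t(\alpha^t-\alpha^{t-1})=F_t-F_{t-1}$. Let $\Psi$ be the continuous function with $\Psi(0)=1$ that has slope $1/\lambda_t$ on $[F_{t-1},F_t]$ and slope $1/\lambda_p$ beyond $F_p$. Then $\Psi(F_t)=\alpha^t$, and the slopes are nondecreasing.

We show by induction on $t$ that $\Phi(S)\le\Psi(f(S))$ throughout pass $t$ and that $f(S)\ge F_t$ at its end. Both statements hold initially, with $t=0$. During pass $t$ we have $f(S)\ge F_{t-1}$, and from there on $\Psi$ has slope at least $1/\lambda_t$. Hence the test in Line 4 preserves the first statement.

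Suppose that $f(S)<F_t$ at the end of pass $t$. Then $\Phi(S)<\alpha^t$, and every $j\notin S$ failed the threshold test in this pass. Marginal gains only decrease and loads only increase, so (\ref{lin}) gives
$$\Delta_f(j|S)\le\frac{\lambda_t\kappa}{d}\sum_{i}e^{\xi\ell_i(S)}a_{i,j}.$$
Summing over an optimal solution, whose loads are at most $1$, we obtain
$$\OPT-f(S)\le\lambda_t\kappa\,\Phi(S)<v\beta^t .$$
Thus $f(S)>F_t$, a contradiction.

Finally, just before an element is added we have $f(S)<F_p$, and so $e^{\xi\ell_i(S)}\le d\Phi(S)<d\alpha^p=e^\eta$. This means $\ell_i(S)<1-1/W$ for every $i$, so the element fits.
\end{proof}

\subsection{General Case: Unknown Optimal Value}\label{seclazy}
We now run Algorithm~\ref{alg1} for a geometric grid of values $v$. A run is created only when it could first accept an element.

\begin{algorithm}[H]
\caption{$p$-PASS-$d$-MASK}\label{alg2}
\begin{algorithmic}[1]
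\State Let $m$ be the largest value $f(\{j\})$ seen so far, including the current element.
\State Maintain $Q:=\{(1+\epsilon)^l: l\in\mathbb{Z},\ m/(1+\epsilon)\le(1+\epsilon)^l\le4\alpha bm\}$.
\State When $v$ enters $Q$, start a run of Algorithm~\ref{alg1} with $S_v:=\emptyset$ at the current element.
\State Delete a run when $v$ leaves $Q$ or $S_v$ becomes infeasible.
\State After pass $p$, \Return the best remaining $S_v$, or $\emptyset$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thmsub}
Let $\alpha$ solve (\ref{law}), let $0<\epsilon\le1$, and let $W\ge4\alpha p/\epsilon$. On instances of width $W$, Algorithm~\ref{alg2} satisfies the following.
\begin{itemize}
\item Its output is feasible and has value at least $(1-2\epsilon)\left[1-\left(1+\frac1{\alpha p}\right)^{-p}\right]\OPT$.
\item It makes $p$ passes and stores $O(\epsilon^{-1}b\log b)$ elements. Each arrival takes $O(\epsilon^{-1}\log b)$ evaluations of $f$ and $O(\epsilon^{-1}d\log b)$ operations on real numbers.
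\end{itemize}
\end{theorem}
\begin{proof}
We may assume $\OPT>0$. In the first pass, an empty run accepts $j$ only if
$$f(\{j\})\ge\frac{\lambda_1\xi}{b}\ge\frac{v\beta}{(1+\epsilon)\alpha b}\ge\frac{v}{4\alpha b}.$$
So a run that starts late behaves as if it had started with the stream. The final value of $m$ satisfies $m\le\OPT\le bm$. Hence some grid point $v\in[\OPT/(1+\epsilon),\OPT]$ enters $Q$ and never leaves it. By Lemma~\ref{lemknown}, its run stays feasible and reaches the value $v(1-\beta^p)$. The function $x\mapsto1-(1+x)^{-p}$ is concave and vanishes at $0$, so
$$1-\beta^p\ge\frac{1}{1+\epsilon}\left[1-\left(1+\frac1{\alpha p}\right)^{-p}\right].$$
This proves the first claim. The second follows from $|Q|=O(\epsilon^{-1}\log(\alpha b))$ and $\alpha\le W\le b$.
\end{proof}

\subsection{Modular Objectives and Larger Memory}
Let $f(S)=\sum_{j\in S}u_j$. For $E\subseteq V$, let $L(E)$ be the maximum of $u^Tx$ over all $x\in[0,1]^V$ that are supported on $E$ and satisfy $Ax\le\mathbf1$. Then $L(V)\ge\OPT$. Extra memory lets us guess the large coordinates of a dual solution.

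Fix an integer $1\le k\le d/2$. In this subsection we put
$$D=\ln(2d/k),\qquad \alpha=\varphi^{-1}(D/p),\qquad\theta=1-1/\alpha,\qquad\sigma=W/(W+1).$$
Let $\mathcal{W}$ be the set of vectors $w$ with $w_i=\frac12\left(\frac{n_i}{k}+\frac1d\right)$, where the $n_i$ are nonnegative integers with sum at most $k$. Then $|\mathcal{W}|\le(d+1)^k$ and $\frac12\le\sum_iw_i\le1$.

For every probability vector $y$ on $[d]$, there is $w\in\mathcal{W}$ with $y\le e^Dw$. Indeed, take $n_i=\lfloor ky_i\rfloor$. Then $y_i/w_i\le2d/k$ if $n_i=0$, and $y_i/w_i\le4\le2d/k$ otherwise.

A run with parameters $(v,w)$ keeps an integer vector $z$, with potential $\Phi_w(z)=\sum_iw_ie^{\theta(Az)_i}$. Below, $\mathbf{e}_j$ is the $j$-th unit vector.

\begin{algorithm}[H]
\caption{MODULAR-PRICING}\label{alg3}
\begin{algorithmic}[1]
\State Input: $v$ and $w$. Set $z:=0$.
\For{$t:=1$ \textbf{to} $p$}
 \For{$j:=1$ \textbf{to} $n$}
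  \State $P_j:=\sigma v\alpha^{-t}\,[\Phi_w(z+\mathbf{e}_j)-\Phi_w(z)]/\theta$.
  \State If $u_j\ge P_j$, set $z:=z+\mathbf{e}_j$.
  \State If $\Phi_w(z)\ge\alpha^p$, \Return $z$.
 \EndFor
\EndFor
\State \Return $z$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemmod}
The output $z$ of Algorithm~\ref{alg3} satisfies:
\begin{enumerate}
\item $y^TAz\le\alpha p/\sigma$ for every probability vector $y\le e^Dw$;
\item $u^Tz\ge\sigma vp(1-1/D)$, provided that $v\le L(V)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) The final potential is at most $\alpha^pe^{\theta/W}$. By Jensen's inequality,
$$\theta\,y^TAz\le\ln\sum_iy_ie^{\theta(Az)_i}\le D+p\ln\alpha+\theta/W=\theta(\alpha p+1/W).$$

2) Let $g_t$ be the increase of $u^Tz$ in pass $t$. Let $Y_t$ be $v\alpha^{-t}$ times the potential at the end of that pass, so that $Y_0\le v$. The prices $P_j$ of the elements accepted in pass $t$ sum to
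\begin{equation}\label{prices}
\frac{\sigma}{\theta}\left(Y_t-\frac{Y_{t-1}}{\alpha}\right)=\sigma\,\frac{\alpha Y_t-Y_{t-1}}{\alpha-1}.
\end{equation}
Suppose that pass $t$ is completed, and let $x^*$ attain $L(V)$. Since $\sigma(e^{\theta a}-1)/\theta\le a$ for $0\le a\le1/W$, and loads only increase, we have $\sum_jx_j^*P_j\le Y_t$. The accepted elements therefore have total surplus
$$\sum_j\max\{u_j-P_j,0\}\ge\max\{v-Y_t,0\}\ge\sigma(v-Y_t).$$
Adding (\ref{prices}), we obtain
\begin{equation}\label{gain}
g_t\ge\sigma\left(v+\frac{Y_t-Y_{t-1}}{\alpha-1}\right).
\end{equation}

\underline{Case 1:} The run does not stop in Line 6. Summing (\ref{gain}) gives $u^Tz\ge\sigma v\left(p-\frac1{\alpha-1}\right)$. This suffices because $p(\alpha-1)\ge D$.

\underline{Case 2:} The run stops in Line 6 during pass $t$. Then $Y_t\ge v\alpha^{p-t}$. We use (\ref{gain}) for the earlier passes and bound $g_t$ from below by (\ref{prices}). This gives
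$$u^Tz\ge\sigma\left((t-1)v+\frac{\alpha Y_t-Y_0}{\alpha-1}\right)\ge\sigma v\left(t-1+\frac{\alpha^{p-t+1}-1}{\alpha-1}\right)\ge\sigma vp.$$
\end{proof}

\begin{theorem}\label{thmmod}
Let $0<\epsilon\le1/4$ and $W\ge8\epsilon^{-2}\ln(d/\epsilon)$, and let $k,D,\alpha$ be as above. For modular instances of width $W$, there is a deterministic $p$-pass algorithm such that:
\begin{itemize}
\item its output is feasible and has value at least $(1-4\epsilon)(1-1/D)L(V)/\alpha$;
\item it stores $O\big((d+1)^k\epsilon^{-1}\alpha pb\log(\alpha b)\big)$ elements.
\end{itemize}
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg3} for all $w\in\mathcal{W}$ and all $v\in Q$, with $Q$ maintained as in Algorithm~\ref{alg2}. A run is deleted only when $v$ leaves $Q$. Let $E$ be the union of the supports of the final vectors, and output the best feasible subset of $E$.

In the first pass, an empty run accepts $j$ only if $u_j\ge v/(4\alpha b)$. Also $m\le L(V)\le bm$. So, as before, all runs for some $v\in[L(V)/(1+\epsilon),L(V)]$ are carried out faithfully. Part 1) of Lemma~\ref{lemmod}, with $y=w/\sum_iw_i$, shows that every run has $\sum_jz_j\le2\alpha pb$. This gives the memory bound.

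By LP duality, there is a vector $\nu\ge0$ such that $L(E)$ is the maximum of $u^Tx+\nu^T(\mathbf1-Ax)$ over $x\in[0,1]^V$ supported on $E$. Let $y=\nu/\|\nu\|_1$, or any probability vector if $\nu=0$. Every such $x$ with $y^TAx\le1$ then has $u^Tx\le L(E)$. Choose $w\in\mathcal{W}$ with $y\le e^Dw$, let $z$ be the output of run $(v,w)$, and take $x=\sigma z/(\alpha p)$. Since $z_j\le p$, this vector lies in $[0,1]^V$. Lemma~\ref{lemmod} gives
$$L(E)\ge\sigma^2v(1-1/D)/\alpha .$$

It remains to round, which we do as in \cite{rt}. Let $x$ attain $L(E)$ and select each $j$ independently with probability $(1-\epsilon)x_j$. Condition on a given $j$ being selected. By the Chernoff bound, the other elements load some knapsack beyond $1-\epsilon/2$ with probability at most $de^{-\epsilon^2W/8}\le\epsilon$. Otherwise the selected set is feasible, because $1/W\le\epsilon/2$. Counting infeasible outcomes as zero, the expected value is at least $(1-\epsilon)^2L(E)$. Some feasible subset of $E$ attains this value, and $\sigma^2\ge1-\epsilon$ completes the proof.
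\end{proof}

\section{Lower Bounds for Streaming Algorithms}
We first describe the idea. The stream is divided among $K$ players. Each knapsack has at most one hidden owner, and the planted element of a player loads the knapsacks that the player owns. The planted elements therefore fit together. Each is hidden among decoys, which load a knapsack with the conditional probability that the player owns it, given what has been disclosed so far.

Over one pass these probabilities add up to a cumulative hazard, which is essentially a standard exponential variable. We arrange for different passes to produce independent variables. Since $\varphi$ is the large-deviation rate function of the exponential law, a fraction of about $e^{-p\varphi(\alpha)}$ of the knapsacks have average load $\alpha$. If $d$ is large enough for such knapsacks to exist, then decoys can be packed only $1/\alpha$ as well as planted elements.

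Notation local to Section III is not used from here on. Fix integers $p,W\ge1$ and $M\ge3$, and reals $\alpha>1$ and $0<\epsilon\le1/2$. Assume that
\begin{equation}\label{hyp}
\ln d\ \ge\ p\,\varphi(\alpha)+\ln\ln M+C_0\,\Xi,\qquad\text{where }\ \Xi=\sqrt p\,\ln(\alpha p/\epsilon)
\end{equation}
and $C_0$ is a sufficiently large absolute constant. Put
$$\delta=\frac{\epsilon}{50},\quad r=\lceil\sqrt p\,\rceil,\quad B=\left\lceil\frac{\alpha p}{\delta}\right\rceil,\quad K=\left\lceil\frac{B^r}{\delta}\right\rceil,\quad T=pK,\quad N=\left\lceil\frac{4T^2\alpha^2M}{\delta^2}\right\rceil .$$
The turn of player $\tau\in[K]$ in pass $t\in[p]$ is called \emph{time} $s=(t-1)K+\tau$. Every integer $s\ge1$ \emph{belongs} to the player congruent to it modulo $K$.

\subsection{Hiding a Planted Solution}\label{sechide}
Let $\omega$ be any random variable with finitely many values. Let $H_1,\ldots,H_T$ be functions of $\omega$ such that $H_s$ is a function of $H_{s+1}$, and put $H_s=\omega$ for $s>T$. We think of $H_s$ as the information disclosed by time $s$.

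A \emph{fresh $s$-tree with root label $h$} is defined recursively. For $s>T$ it is a single leaf labeled $h$. For $s\le T$ its root is labeled $h$ and has $N$ independent ordered subtrees. Each subtree is obtained by drawing $h'$ from the law of $H_{s+K}$ given $H_s=h$, and then generating a fresh $(s+K)$-tree with root label $h'$.

Draw $\omega$ and independent uniform indices $J_1,\ldots,J_T\in[N]$. We construct trees $\cT_{T+K},\ldots,\cT_1$ in this order.
\begin{itemize}
\item For $s>T$, the tree $\cT_s$ is a leaf. In the \emph{planted case} its label is $\omega$. In the \emph{null case} its label is drawn, with new randomness, from the law of $\omega$ given the actual value of $H_{s-K}$.
\item For $s\le T$, the root of $\cT_s$ is labeled with the actual value of $H_s$. Its $J_s$-th subtree is $\cT_{s+K}$. Its other subtrees, called the \emph{siblings}, are generated with new randomness as in a fresh $s$-tree.
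\end{itemize}
Player $\tau$ receives $\cT_\tau$, which has $N^p$ leaves. In both cases the following hold for all $s\le T$.
\begin{enumerate}
\item[(P1)] Given $H_s$, the tree $\cT_s$ is a fresh $s$-tree and is independent of $J_s$.
\item[(P2)] Given $H_s$, the index $J_s$ and the siblings in $\cT_s$ are jointly independent of $(\omega,\cT_{s+1},\ldots,\cT_{s+K})$.
\end{enumerate}
Property (P2) is immediate from the construction. For (P1), it suffices that $\cT_{s+K}$ has the law of a sibling, given $H_s$. If $s+K>T$, this holds by definition in both cases. Otherwise it follows from (P1) for $s+K$, because $H_s$ is a function of $H_{s+K}$.

\begin{lemma}\label{lemhide}
Let the stream consist of $K$ consecutive blocks, where block $\tau$ is a function of $\cT_\tau$. Consider a randomized $p$-pass algorithm with $M$ bits of memory and any test applied to its final state. The acceptance probabilities in the planted and null cases differ by at most $2T\sqrt{M/N}\le\delta/\alpha$.
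\end{lemma}
\begin{proof}
For $1\le s\le T+1$, we define a \emph{stage-$s$ protocol} as follows. Each of $\cT_s,\ldots,\cT_{s+K-1}$ is held by the player to whom its index belongs. The value $H_{\min\{s,T\}}$ is public, and there are public and private coins. At each time $s,\ldots,T$, the corresponding player broadcasts $M$ bits. The output is a function of the public value, the public coins and the messages.

By broadcasting its memory state after each block, the algorithm yields a stage-$1$ protocol. A stage-$(T+1)$ protocol has no messages, so its output has the same law in both cases. It thus suffices to turn a stage-$s$ protocol into a stage-$(s+1)$ protocol while changing the acceptance probability in each case by at most $\sqrt{M/N}$.

Let $R$ be the public coins, let $R'$ be the private coins of the first speaker, and let $\Pi$ be the first message. Put
$$\Gamma=(H_s,R,J_s),\qquad Y=(\cT_s,R'),\qquad X=(H_{\min\{s+1,T\}},\cT_{s+1},\ldots,\cT_{s+K}).$$
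By (P2), $Y$ is independent of $X$ given $(\Gamma,\cT_{s+K})$. Since $\Pi$ is a function of $(\Gamma,Y)$, this remains true when we also condition on $\Pi$.

Let $\cU_1,\ldots,\cU_N$ be the subtrees of $\cT_s$. By (P1), they are independent given $(H_s,R)$, and $J_s$ is independent of $(\cT_s,R,R')$. Hence the mutual information, in bits, satisfies
\begin{equation}\label{info}
I(\Pi;X\mid\Gamma)=I(\Pi;\cT_{s+K}\mid\Gamma)=\frac1N\sum_{j=1}^NI(\Pi;\cU_j\mid H_s,R)\le\frac{I(\Pi;\cU_1,\ldots,\cU_N\mid H_s,R)}{N}\le\frac MN .
\end{equation}

The new protocol has input $X$, whose public part determines $H_s$. The players draw $R$ and $J_s$ publicly, and then draw $\Pi$ publicly from its law given $\Gamma$. The player who holds $\cT_{s+K}$ privately draws $Y$ from its law given $(\Gamma,\cT_{s+K},\Pi)$, or arbitrarily if this condition is impossible. The players then continue the old protocol from time $s+1$. By (P1), the law of $(\Gamma,Y)$ is the same in both cases. The sampling rules therefore do not depend on the case, and we have a valid stage-$(s+1)$ protocol.

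The pair $(X,\Gamma)$ has its original law. By (\ref{info}) and Pinsker's inequality, the law of $(X,\Gamma,\Pi)$ has changed by at most $\sqrt{M/N}$ in total variation. Given this triple, $Y$ has its original conditional law, by the independence noted above. So the law of the output has changed by at most $\sqrt{M/N}$ as well.
\end{proof}

\subsection{The Process in One Knapsack}\label{secrow}
A \emph{digit} is a variable $G=\min\{B,\lceil X/\delta\rceil\}\in[B]$, where $X$ is exponential with mean $1$. With $q=1-e^{-\delta}$, we have
\begin{equation}\label{hazard}
\Pr[G=u\mid G\ge u]\ge q\qquad\text{for all }u\in[B].
\end{equation}
The \emph{state} $\rho$ of a knapsack consists of the following independent variables:
\begin{itemize}
\item an offset $o$, uniform on the $K+B^r-1$ integers $1-B^r,\ldots,K-1$;
\item digits $G_1,\ldots,G_{r^2}$, divided into $r$ consecutive \emph{epochs} of $r$ digits each;
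\item flags $Z_1,\ldots,Z_r\in\{0,1\}$, each equal to $0$ with probability $\delta$.
\end{itemize}
Let $\rank:[B]^r\to[B^r]$ number the words of length $r$ in lexicographic order. The \emph{candidate} of epoch $g$ is $o+\rank(G_{(g-1)r+1},\ldots,G_{gr})$. The \emph{owner} of $\rho$ is the candidate of the first epoch $g$ with $Z_g=1$. If all flags are $0$, there is no owner.

Pass $t$ discloses the digit $G_t$ gradually. Consider time $s=(t-1)K+\tau$, and write $t=(g-1)r+l$ with $l\in[r]$. Call $u\in[B]$ \emph{passed} if $o+\rank(w)<\tau$ for every word $w$ that begins with $(G_{t-l+1},\ldots,G_{t-1},u)$. The passed values form an initial segment $\{1,\ldots,\nu-1\}$. We define
$$h_s(\rho)=\big(o,\ Z_1,\ldots,Z_{g-1},\ G_1,\ldots,G_{t-1},\ \min\{G_t,\nu\}\big).$$
Within a pass, $\nu$ depends only on $\tau$, the offset and the earlier digits, and it is nondecreasing in $\tau$. In the next pass $G_t$ is disclosed completely. Hence $h_s$ is a function of $h_{s+1}$.

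The three parts of the state have separate purposes. The digits narrow down the candidate once per pass, and each narrowing creates a new exponential load. The flags restart the search after every $r$ passes, so that about $B^r$ players suffice instead of $B^p$, which could exceed $d$. The offset spreads the load evenly over the players.

Call $\rho$ \emph{heavy} if all its flags are $0$ and $G_1+\cdots+G_p\ge\alpha p/\delta$. Let $\pi$ be the probability of this event.

\begin{lemma}\label{lemrow}
The state of a knapsack satisfies the following.
\begin{enumerate}
\item $\pi\ge\delta^r e^{-p\varphi(\alpha)}/(e\alpha\sqrt p)$.
\item Let $s\le T$ belong to player $\tau$. Draw $\rho'$, with new randomness, from the law of $\rho$ given $h_s(\rho)$. Then
$$\Pr[\text{the owner of $\rho'$ is $\tau$}\mid\rho\text{ is heavy}]\ge(1-\delta)^3\frac{\alpha}{K}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
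1) Let $X_t$ be the exponential variable that defines $G_t$, and suppose $X_1+\cdots+X_p\ge\alpha p$. Either one of $G_1,\ldots,G_p$ equals $B\ge\alpha p/\delta$, or $G_t\ge X_t/\delta$ for all $t\le p$. In both cases the digit condition holds. By the formula for the Gamma tail and the bound $p!\le e\sqrt p\,(p/e)^p$,
$$\Pr[X_1+\cdots+X_p\ge\alpha p]=\sum_{i=0}^{p-1}e^{-\alpha p}\frac{(\alpha p)^i}{i!}\ge\frac{e^{-\alpha p}(\alpha p)^p}{\alpha\,p!}\ge\frac{e^{-p\varphi(\alpha)}}{e\alpha\sqrt p}.$$
The flags contribute the independent factor $\delta^r$.

2) Let $t,g,l$ correspond to $s$ as above. Fix digits and flags that make $\rho$ heavy. The offset is still uniform. Call a word $w\in[B]^r$ \emph{admissible} if
$$(w_1,\ldots,w_{l-1})=(G_{t-l+1},\ldots,G_{t-1})\quad\text{and}\quad w_l\le G_t .$$
The events $o=\tau-\rank(w)$ for different admissible words are disjoint, and each has probability $1/(K+B^r-1)$.

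On the event for $w$, the passed values are exactly $1,\ldots,w_l-1$, so $\nu=w_l$. All that $h_s(\rho)$ says about the $t$-th digit is that it is at least $w_l$. Thus $\rho'$ has the same offset and the same first $t-1$ digits as $\rho$, and its first $g-1$ flags are $0$. Its $t$-th digit is conditioned to be at least $w_l$, and its remaining digits and flags are unconditioned.

The owner of $\rho'$ is $\tau$ if its epoch $g$ spells $w$ and its $g$-th flag is $1$. By (\ref{hazard}), this has probability at least
$$(1-\delta)\,q\prod_{i=l+1}^r\Pr[G=w_i].$$
The products sum to $1$ over $(w_{l+1},\ldots,w_r)$, and there are $G_t$ choices of $w_l$. So, given the digits and flags of $\rho$, the owner of $\rho'$ is $\tau$ with probability at least
$$\frac{(1-\delta)\,q\,G_t}{K+B^r-1}.$$
The heavy event is symmetric in $G_1,\ldots,G_p$, so $\E[G_t\mid\rho\text{ is heavy}]\ge\alpha/\delta$. The claim follows from $q/\delta\ge1-\delta$ and $K/(K+B^r-1)\ge1-\delta$.
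\end{proof}

\subsection{The Hard Instances}
We apply Section~\ref{sechide} to $\omega=(\rho_1,\ldots,\rho_d,\chi)$. Here the $\rho_i$ are independent states, and $\chi:[d]\to[K]$ is an independent uniformly random map. For $s\le T$, let
$$H_s=(h_s(\rho_1),\ldots,h_s(\rho_d)).$$
For a leaf $v$ of $\cT_\tau$ with label $(\rho_1',\ldots,\rho_d',\chi')$, define
$$\row(v)=\{i\in[d]:\text{the owner of $\rho_i'$ is $\tau$}\},\qquad\feat(v)=\{x\in[d]:\chi'(x)=\tau\}.$$
Let $\Lambda=\lceil K/\delta\rceil$ and $b=W(K+\Lambda)$. Block $\tau$ contains the elements $(v,w)$, for all leaves $v$ of $\cT_\tau$ and all $w\in[W]$. The weight of $(v,w)$ is $1+\Lambda$ in the knapsacks of $\row(v)$ and $1$ in all others. The instance is standardized and has width $W$.

We consider two objectives. The first is $f(S)=|S|$. The second is the coverage function in which $(v,w)$ has the features $\{w\}\times\feat(v)$.

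\begin{lemma}\label{lemgap}
In the planted case, some feasible set has $WK$ elements and covers $Wd$ features. In the null case, with probability at least $1-\delta/\alpha$, both of the following hold.
\begin{enumerate}
\item Every real vector $x\ge0$ with $Ax\le\mathbf1$ satisfies $\sum_jx_j\le(1+7\delta)WK/\alpha$.
\item Every feasible set covers at most $(1+11\delta)(1-e^{-1/\alpha})Wd$ features.
\end{enumerate}
\end{lemma}
\begin{proof}
In the planted case every player has a leaf labeled $\omega$. The row sets of these $K$ leaves are disjoint, and their feature sets partition $[d]$. Their $WK$ elements cover all features and have weight at most $WK+W\Lambda=b$ in each knapsack.

Now consider the null case, and condition on $J_1,\ldots,J_T$. There are $n_0=KN^p$ leaves. Put $\psi(z)=1-(1-1/K)^z$. We claim that, with probability at least $1-\delta/\alpha$,
\begin{enumerate}
\item[(i)] at most $(1+\delta)\pi d$ of the states $\rho_i$ are heavy;
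\item[(ii)] for every leaf $v$, at least $(1-\delta)^4\alpha\pi d/K$ indices $i\in\row(v)$ have $\rho_i$ heavy;
\item[(iii)] for every $z$, the feature sets of any $z$ leaves have a union of size at most $(\psi(z)+\delta/\alpha)d$.
\end{enumerate}

By the Chernoff bound, (i) fails with probability at most $e^{-\delta^2\pi d/3}$.

For (ii), fix a leaf position $v$ of player $\tau$. Let $s\le T$ be the last time of this player such that $v$ lies in $\cT_s$. The label of $v$ is generated from $H_s$ and new randomness by successive conditional draws. It therefore has the law of $\omega$ given $H_s$ and is conditionally independent of $\omega$. The states are independent and $H_s$ treats each of them separately. So the pairs $(\rho_i,\rho_i')$ are independent copies of the pair in Lemma~\ref{lemrow}. The count in (ii) is thus binomial with mean at least $(1-\delta)^3\alpha\pi d/K$. It is too small with probability at most $e^{-\delta^2\pi d/(4K)}$.

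For (iii), note that $H_1,\ldots,H_T$ do not involve $\chi$. In the null case the maps $\chi'$ of all leaves are therefore independent and uniform. For $z$ given leaves, the size of the union is binomial with parameters $d$ and $\psi(z)$. By Hoeffding's inequality, it is too large with probability at most $e^{-2\delta^2d/\alpha^2}$. Only $z\le z_0=K\ln(\alpha/\delta)$ matters, since otherwise $\psi(z)+\delta/\alpha\ge1$.

The total failure probability is thus at most
\begin{equation}\label{fail}
(n_0+1)\,e^{-\delta^2\pi d/(4K)}+(n_0+1)^{z_0}\,e^{-2\delta^2d/\alpha^2}.
\end{equation}
We have $\Xi\ge\ln2$, and each of $\alpha$, $p$, $\delta^{-r}$, $K$ and $z_0$ is at most $e^{O(\Xi)}$. Also $\ln(n_0+1)\le e^{O(\Xi)}\ln M$. On the other hand, (\ref{hyp}) and Lemma~\ref{lemrow} give
$$d\ge\pi d\ge e^{(C_0-O(1))\Xi}\ln M .$$
All implied constants are absolute. So (\ref{fail}) is at most $\delta/\alpha$ when $C_0$ is large enough, which proves the claim. Assume now that (i)--(iii) hold.

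1) For each $i$, the elements whose row sets contain $i$ have total $x$-value at most $b/\Lambda\le(1+\delta)W$. Summing over all $i$ with $\rho_i$ heavy gives
$$\frac{(1-\delta)^4\alpha\pi d}{K}\sum_jx_j\le(1+\delta)^2W\pi d .$$
Since $\delta\le1/100$, we have $(1+\delta)^2(1-\delta)^{-4}\le1+7\delta$.

2) Let $S$ be feasible, and let $z_w$ be the number of its elements with second coordinate $w$. By (iii) and the concavity of $\psi$, it covers at most
$$d\sum_{w=1}^W\left(\psi(z_w)+\frac\delta\alpha\right)\le Wd\left(\psi\left(\frac{|S|}{W}\right)+\frac\delta\alpha\right)$$
features. Part 1), together with $\ln(1-1/K)\ge-1/(K-1)$ and $K\ge1/\delta$, gives
$$\psi(|S|/W)\le1-e^{-(1+9\delta)/\alpha}\le(1+9\delta)(1-e^{-1/\alpha}).$$
Finally, $\delta/\alpha\le2\delta(1-e^{-1/\alpha})$.
\end{proof}

\begin{theorem}\label{thmlow}
Let $p,W\ge1$ and $M\ge3$ be integers, let $\alpha>1$ and $0<\epsilon\le1/2$, and assume (\ref{hyp}). Every randomized $p$-pass algorithm with $M$ bits of memory has:
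\begin{itemize}
\item ratio at most $(1+\epsilon)/\alpha$ for packing LPs, and for $d$-MASK of width $W$ with $f(S)=|S|$;
\item ratio at most $(1+\epsilon)(1-e^{-1/\alpha})$ for $d$-MASK of width $W$ with a coverage function.
\end{itemize}
\end{theorem}
\begin{proof}
For the first claim, let $\mu=1/\alpha$ and $V_0=WK$. The LP is $\max\{\sum_jx_j:Ax\le\mathbf1,\ x\ge0\}$. For the second claim, let $\mu=1-e^{-1/\alpha}$ and $V_0=Wd$.

Consider the test that accepts when the output has value above $(1+11\delta)\mu V_0$. By Lemma~\ref{lemgap}, it accepts with probability at most $\delta/\alpha$ in the null case. By Lemma~\ref{lemhide}, it accepts with probability at most $2\delta/\alpha\le4\delta\mu$ in the planted case, where $\OPT\ge V_0$. Hence, in the planted case, the value of the output divided by $\OPT$ has expectation at most $(1+15\delta)\mu\le(1+\epsilon)\mu$. Some fixed instance satisfies the same bound.
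\end{proof}

The same two distributions show that merely estimating $\OPT$ more accurately, with success probability $2/3$, is impossible as well.

\section{Applications}
We first transfer Theorem~\ref{thmmod} to packing LPs. We then prove Theorem~\ref{main} and derive the number of passes that a given accuracy requires.

\subsection{Packing Linear Programs}\label{seclp}
A packing LP can be converted into a modular instance of width $W$ as it streams by. Rescale each column, together with its profit, so that its largest entry is $1/(2W)$. Take $2W$ copies of it, and add $\epsilon/(2dW)$ to all their entries. The result is a standardized instance with $b=2dW/\epsilon$ and width $W$. Each of its solutions gives an LP solution of the same value.

Conversely, a feasible vector of the rescaled LP has $x_j\le2W$ and $\sum_jx_j\le2dW$. It can be spread over the copies with values in $[0,1]$, and the added entries raise each load by at most $\epsilon$. Thus $L(V)$ is within a factor $1+\epsilon$ of the LP optimum. Theorem~\ref{thmmod} therefore applies to every packing LP, with this additional loss.

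\subsection{The Optimal Number of Passes}
The identity $\varphi(1+x)=x^2\int_0^1\frac{s\,ds}{1+sx}$ shows that $\varphi(1+x)/x$ is increasing, and that $\varphi(1+x)/x^2$ is decreasing and at most $1/2$. Hence, for $y>0$ and $\lambda\ge1$,
\begin{equation}\label{stable}
\sqrt\lambda\le\frac{\varphi^{-1}(\lambda y)-1}{\varphi^{-1}(y)-1}\le\lambda,\qquad\varphi^{-1}(y)-1\ge\sqrt{2y}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $\gamma=0$ in part (a), and take $\epsilon=(\ln d)^{-1/2}$. By (\ref{stable}), we have $\alpha-1=\Omega((\ln d)^{(c-1)/2})$, so $\epsilon\alpha=o(\alpha-1)$. Since $\alpha/2-1\le\varphi(\alpha)\le\alpha$,
$$(1-\gamma)\ln d\le\alpha p\le2\ln d+2p .$$
For large $d$, the width $W$ therefore meets the conditions of Theorems~\ref{thmsub} and~\ref{thmmod}.

The algorithm in (a) is that of Theorem~\ref{thmsub}. Its ratio is as claimed, because $\alpha p\to\infty$ gives $p\ln(1+\frac1{\alpha p})=(1-o(1))/\alpha$.

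For (b), use Theorem~\ref{thmmod} and Section~\ref{seclp} with $k=\lceil d^\gamma\rceil$. The memory is $d^{O(k)}$ bits, and $D=(1-\gamma+o(1))\ln d$. The factor is at most $(1+O(\epsilon))\varphi^{-1}(D/p)$, which equals $1+(1+o(1))(\alpha-1)$ by (\ref{stable}).

For the lower bounds, we have $\ln\ln M\le(\gamma+o(1))\ln d$ and
$$\Xi=O\big((\ln d)^{1-c/2}\ln\ln d\big)=o(\ln d).$$
So (\ref{hyp}) holds for some $\alpha'\le\alpha$ with $\varphi(\alpha')=(1-o(1))\varphi(\alpha)$. By (\ref{stable}), $\alpha'-1=(1-o(1))(\alpha-1)$. Theorem~\ref{thmlow}, applied with $\alpha'$, gives both lower bounds. Its instances have $b=We^{O(\Xi)}=d^{o(1)}$. An element is described by two subsets of $[d]$ and its position in the stream, which takes $O(d)$ bits.
\end{proof}

\begin{corollary}
As $d\to\infty$, the following numbers of passes are necessary and sufficient.
\begin{itemize}
\item In the setting of Theorem~\ref{main}(a), a fixed ratio $\mu\in(0,1-e^{-1})$ takes
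$$(1+o(1))\,\frac{\ln d}{\varphi\left(1/\ln\frac{1}{1-\mu}\right)}\quad\text{passes.}$$
\item In the setting of Theorem~\ref{main}(b), a factor $1+x$ with $(\ln d)^{-1/2+c}\le x=O(1)$, for a fixed $c>0$, takes
$$(1+o(1))\,\frac{(1-\gamma)\ln d}{x-\ln(1+x)}\quad\text{passes.}$$
For $x=o(1)$ this is $(2+o(1))(1-\gamma)x^{-2}\ln d$.
\end{itemize}
\end{corollary}
\begin{proof}
In each case the stated count tends to infinity and lies in the range of Theorem~\ref{main}. By (\ref{stable}), changing $p$ by a fixed factor changes $\alpha-1$ by at least the square root of that factor. This outweighs the $o(1)$ terms of the theorem.
\end{proof}

For example, the ratio $1/2-\epsilon$ takes one pass under a single knapsack \cite{hmm}. Under $d$ knapsacks with small weights, the ratio $1/2$ takes $(13.12\ldots+o(1))\ln d$ passes.

\section{Conclusions}
We have shown that the equation $p(\alpha-1-\ln\alpha)=\ln d$ governs streaming under $d$ packing constraints. The optimal ratio is asymptotically $1/\alpha$ for packing LPs and $1-e^{-1/\alpha}$ for monotone submodular objectives with small weights. For linear objectives, a memory of $2^{d^{\gamma+o(1)}}$ bits replaces $\ln d$ by $(1-\gamma)\ln d$.

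Three questions remain open. First, our bounds match only for $p\le(\ln d)^{2-\Omega(1)}$, so we do not settle the dependence on $\epsilon$ below about $(\ln d)^{-1/2}$. Second, for general submodular objectives and $\gamma>0$, Theorem~\ref{thmlow} gives a lower bound but we have no matching algorithm. Third, our hard streams have length $(Md^{o(1)})^p$. Sampling methods whose pass count depends on $\log n$ \cite{clarkson} can be faster on much shorter streams, and we do not determine the joint dependence on $n$ and $d$.

\end{document}
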